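# On-Line Gradient Descent under a Lower Bound on Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mistake bounds for on-line gradient descent on a Riemannian manifold rest on a lower bound for the sectional curvature. We replace it by a lower bound for the Ricci curvature. On every complete $n$-manifold of non-negative Ricci curvature, a randomised update that uses one gradient per step has expected relative loss $O(\sqrt{nk\min\{n,\log k\}})$ after $k$ steps. The usual geodesic update can have linear relative loss in this setting, already in dimension three. For losses that are convex along the geodesic to the comparator, we prove that the rate $\sqrt{nk}$ is optimal up to logarithmic factors.

**Keywords:** on-line algorithms, mistake bounds, Ricci curvature, heat kernel

## 1. Introduction

The subject of this paper is the *explicit update*

$$w_{t+1}=\mathrm{Exp}_{w_t}\big(-\eta\,\nabla\mathcal L_t(w_t)\big)\tag{1}$$

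on a complete Riemannian $n$-manifold $\mathbf M$, with learning rate $\eta>0$ and losses $\mathcal L_t$. Its performance against a comparator $w_\star$ is measured by the *relative loss*
$$\mathrm{Reg}_k=\sum_{t=0}^{k-1}\big(\mathcal L_t(w_t)-\mathcal L_t(w_\star)\big).$$

Put $\mathcal D=\frac12\mathrm{dist}^2$. Suppose that $\|\nabla\mathcal L_t(w_t)\|\le G$ and that $\mathcal L_t$ is $\lambda_t$-convex along the geodesic from $w_t$ to $w_\star$. Krakowski, Mahony, Williamson and Warmuth (n.d., Theorem 6) proved that, if $\mathbf M$ has non-negative *sectional* curvature, then

$$\mathrm{Reg}_k+2\sum_{t=0}^{k-1}\lambda_t\mathcal D(w_t,w_\star)\le\frac{\mathcal D(w_\star,w_0)-\mathcal D(w_\star,w_k)}{\eta}+\frac{\eta G^2k}{2}.\tag{2}$$

With a tuned rate this gives $GD\sqrt k$ for comparators within distance $D$ of $w_0$.

Later work allows sectional curvature at least $-\kappa^2$. The comparison inequality of Zhang and Sra (2016) leads to the bound $O(GD\sqrt{\zeta k})$, where $\zeta=1+\kappa D$ (Wang et al., 2023; see also the monograph of Wang and Shi, 2026). Criscitiello (2026) and Wu et al. (2026) showed that the corresponding off-line rate is optimal in hyperbolic space. On Hadamard manifolds the factor $\zeta$ disappears for implicit updates, which need more than one gradient (Roux et al., 2025), and for horospherically convex losses (Sahinoglu and Shahrampour, 2025).

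Closest to our hypothesis is Paris (2021). He bounds the relative loss of exponential weights by $O(\sqrt{nk\log k})$ under a measure contraction property, a weak form of a Ricci bound. His forecaster observes the entire loss function, which must be bounded and convex, and maintains a measure on the whole space. We know of no earlier mistake bound for gradient feedback under a Ricci bound alone.

In this paper we introduce a *diffusive update*. Like (1), it keeps a current point and uses one gradient per step. We prove the following.

- If $\mathrm{Ric}\ge0$, it satisfies (2) in expectation, with the last term multiplied by a constant depending only on $n$ (Theorem 4).
- If $\mathrm{Ric}\ge-(n-1)\kappa^2$, it has expected relative loss $O(GD\sqrt{n\zeta k\min\{n,\log k\}})$. The sectional curvature may be unbounded below (Theorem 6).
- A change of algorithm is needed. For each $\eta$, rule (1) has linear relative loss on some complete 3-manifold with $\mathrm{Ric}\ge0$, for one fixed smooth convex loss (Theorem 7).
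- The dimension must enter. Under the hypotheses on the losses stated above, there are closed manifolds with $\mathrm{Ric}\ge0$ on which every first-order algorithm suffers at least $GD\sqrt{nk}/(\log n)^7$ (Theorem 8).

Thus weakening non-negative sectional curvature to non-negative Ricci curvature costs a factor $\sqrt n$, up to logarithms.

Section 2 collects the geometric tools and Section 3 derives the algorithm. Section 4 proves the mistake bounds. Sections 5 and 6 contain the two negative results.

## 2. Riemannian Manifolds and the Heat Kernel

Throughout, $\mathbf M$ is connected, complete and without boundary. It has dimension $n\ge2$ and $\mathrm{Ric}\ge-K$, where $K=(n-1)\kappa^2$ and $\kappa\ge0$. We write $\nabla$, $\nabla^2$ and $\Delta$ for the gradient, Hessian and Laplacian. For background see Petersen (1998) and Li (2012).

Let $p_\tau(w,y)$ be the heat kernel of $\partial_\tau=\Delta$, and $P_\tau$ its semigroup. Each $p_\tau(w,\cdot)$ is a positive probability density, and bounded solutions of the heat equation are determined by their initial values. We use three classical inequalities.

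**Laplacian comparison.** For $u\in\mathbf M$ and $R>0$, let
$$\phi=\phi_{u,R}=\tfrac12\min\{\mathrm{dist}(u,\cdot),R\}^2.$$
If $N\ge n(1+\kappa R)$, then $\Delta\phi\le N$ as distributions. Since $\phi$ is constant outside a compact set, we may test this against a cut-off of $p_\tau(w,\cdot)$. This gives

$$\partial_\tau P_\tau\phi\le N.\tag{3}$$

**The inequality of Li and Yau (1986).** Every positive solution $h$ of the heat equation on $\mathbf M\times(0,\infty)$ satisfies

$$\|\nabla h\|^2/h\le\alpha\,\partial_\tau h+c(\tau)h.\tag{4}$$

If $K=0$ we take $\alpha=1$ and $c(\tau)=n/(2\tau)$. Otherwise we take $\alpha=2$ and $c(\tau)=2n/\tau+4nK$.

**Hamilton's inequality** (Hamilton, 1993; Kotschwar, 2007, in the non-compact case). If in addition $h\le H$, then

$$\|\nabla h\|^2\le(1/\tau+2K)\,h^2\log(H/h).\tag{5}$$

For a bounded solution $h$, apply (4) and (5) to $C\pm h$ with $C$ large. It follows that $\partial_\tau h$ and $\nabla h$ are bounded when $\tau$ is bounded away from zero, so averages of such solutions may be differentiated under the integral sign.

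In Sections 5 and 6, $\beta\colon\mathbb R\to[0,1]$ is a fixed smooth even function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

## 3. The Diffusive On-Line Algorithm

### 3.1 The learning problem

At step $t$ the learner selects $w_t$. A continuously differentiable loss $\mathcal L_t$ is then chosen. It may depend on the whole past, including $w_t$. A *first-order* learner observes only $\mathcal L_t(w_t)$ and $\nabla\mathcal L_t(w_t)$. The comparator $w_\star$ is fixed but unknown to the learner.

**Definition 1** *The losses are* admissible *for $(G,w_\star)$ if the following hold at every step.*

*i) $\|\nabla\mathcal L_t(w_t)\|\le G$.*

*ii) For some $\lambda_t\ge0$ and some minimising geodesic $\gamma_t\colon[0,1]\to\mathbf M$ from $w_t$ to $w_\star$, the function $\mathcal L_t(\gamma_t(\tau))-\lambda_t\tau^2\mathrm{dist}(w_t,w_\star)^2$ is convex in $\tau$.*

These are the properties used in the proof of (2). Every convex $G$-Lipschitz loss has them. They imply

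$$\mathcal L_t(w_t)-\mathcal L_t(w_\star)+2\lambda_t\mathcal D(w_t,w_\star)\le-\langle\nabla\mathcal L_t(w_t),\dot\gamma_t(0)\rangle.\tag{6}$$

Outside the cut locus of $w_\star$, which has volume zero, $-\dot\gamma_t(0)$ is the gradient of $\mathcal D(\cdot,w_\star)$ at $w_t$.

### 3.2 Derivation of the algorithm

The second-order error of a geodesic step is governed by the Hessian of $\mathcal D(\cdot,w_\star)$. Ricci curvature controls only the trace of this Hessian. We therefore move by Brownian motion, and use the gradient only to reweight the end point *linearly*. Expressing derivatives of $P_\tau$ by reweighting goes back to Bismut (1984). Heat kernel steps are also used in sampling (Guan et al., 2025).

Fix a time scale $s>0$ and put $\omega(\tau)=s^{-1}e^{1-\tau/s}$. Define two probability kernels,

$$A(z,w)=\int_0^\infty p_\tau(z,w)\frac{e^{-\tau/2s}}{2s}\,d\tau,\qquad B(w,y)=\int_s^\infty p_\tau(w,y)\,\omega(\tau)\,d\tau.$$

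Each runs the diffusion for a random time of mean $2s$. We use the same letters for the associated operators. For $V\in\mathcal T_w\mathbf M$ let

$$B_V(w,y)=B(w,y)+\langle V,\nabla_wB(w,y)\rangle.$$

This is the first-order expansion of $B(\mathrm{Exp}_wV,y)$. Starting from a point $z_0$, the *diffusive update* is

$$w_t\sim A(z_t,\cdot),\qquad V_t=-\eta\,\nabla\mathcal L_t(w_t),\qquad z_{t+1}\sim\frac{B_{V_t}(w_t,\cdot)_+}{\int B_{V_t}(w_t,y)_+\,dy}.\tag{7}$$

From now on assume $Ks\le1$. Put $\Lambda_0=(n+2)/2$ if $K=0$, and $\Lambda_0=7n$ otherwise. Then

$$\alpha/s+c(\tau)\le\Lambda_0/\min\{\tau,s\}.\tag{8}$$

**Lemma 2** *For every bounded measurable $f$,*

$$\int B_V(w,y)f(y)\,dy=Bf(w)+\langle V,\nabla Bf(w)\rangle.\tag{9}$$

*In particular $B_V(w,\cdot)$ has integral one. The mass $\delta$ of its negative part is zero if $s\ge\Lambda_0\|V\|^2$. It is at most $e^{-L}$ if $L\ge1$ and $s\ge4L\|V\|^2$.*

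**Proof** For $\tau\ge s$ we have $p_\tau(w,y)\le\sqrt{p_s(w,w)p_s(y,y)}$. By interior parabolic estimates, $B$ may therefore be differentiated under the integral. Integration by parts gives $\int_s^\infty\partial_\tau p_\tau\,\omega\,d\tau\le B/s$. By the Cauchy–Schwarz inequality, (4) and (8),

$$\Big(\int_s^\infty\|\nabla_wp_\tau\|\,\omega\,d\tau\Big)^2\le B\int_s^\infty\big(\alpha\,\partial_\tau p_\tau+c(s)p_\tau\big)\omega\,d\tau\le\frac{\Lambda_0}{s}B^2.$$

Now (9) follows from Fubini's theorem, and $B_V\ge0$ when $s\ge\Lambda_0\|V\|^2$.

For the last claim let $E=\{y:B_V(w,y)<0\}$, which we may assume has positive volume. Put $h_\tau=P_\tau1_E$. For $\tau\ge s$ we have $\|V\|^2(1/\tau+2K)\le1/L$. Hence (9), (5) and $\sqrt x-1\le(x-1)/2$ give

$$\begin{aligned}\delta&=-\int_s^\infty\big(h_\tau+\langle V,\nabla h_\tau\rangle\big)(w)\,\omega\,d\tau\\&\le\sup_{0<h\le1}h\Big(\sqrt{\tfrac1L\log\tfrac1h}-1\Big)\le\sup_{h>0}\frac h{2L}\log\frac{e^{-L}}h\le e^{-L}.\qquad\blacksquare\end{aligned}$$

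**Example 1 (Euclidean space)** *Let $\mathbf M=\mathbb R^n$ and $s=\Lambda_0\eta^2G^2$. Then $B_{V_t}(w_t,\cdot)$ is a probability density with mean $w_t+V_t$. So (7) is the Widrow–Hoff rule with centred noise added. Here, as on any manifold when $s\ge\Lambda_0\eta^2G^2$, one can draw $z_{t+1}$ by proposing a point from $B(w_t,\cdot)$ and accepting it with probability $B_{V_t}/(2B)$. This takes two proposals on average.* ▷

## 4. Mistake Bound for the Diffusive Update

By (9), the update responds to $\nabla B\phi$, whereas (6) involves $\nabla\phi$. These gradients can differ substantially. The next lemma shows that the slack in the Laplacian comparison pays for their difference. It takes the place of Toponogov's theorem in the proof of (2).

**Lemma 3** *Let $\phi=\phi_{u,R}$, $N\ge n(1+\kappa R)$ and $\ell>0$. Assume one of the following.*

*i) $s\ge\Lambda_0\ell^2$.*

*ii) $4L\ell^2\le s\le R^2$ for some $L\ge\max\{5,\log(4R^2/s)\}$.*

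*Draw $w$ from $A(z,\cdot)$. Let $V\in\mathcal T_w\mathbf M$ be any random vector with $\|V\|\le\ell$. Draw $z'$ from the normalised density $B_V(w,\cdot)_+$. Then*

$$\mathbb E\,\phi(z')\le\phi(z)+\mathbb E\langle V,\nabla\phi(w)\rangle+C_0Ns,\tag{10}$$

*where $C_0=4$ in case i) and $C_0=9$ in case ii).*

**Proof** Take any $\bar N>N$ in case i), and $\bar N=2N$ in case ii). The slack $m_\tau=\bar N-\partial_\tau P_\tau\phi$ solves the heat equation. By (3), and by (4) applied to $P_\tau\phi$,

$$0<\bar N-N\le m_\tau\le\bar N+(n/\tau+2nK)R^2/2.\tag{11}$$

Define
$$F(\tau)=\frac1{2s}\int_\tau^\infty m_\sigma(z)\,e^{-(\sigma-\tau)/2s}\,d\sigma.$$
For $\tau>0$ the semigroup property gives $F(\tau)=Am_\tau(z)$. Positivity of $m$ gives

$$F'(\tau)\le F(\tau)/(2s),\qquad F(\tau)\le e^{\tau/2s}F(0).\tag{12}$$

Average the identity $P_\tau\phi=\phi+\bar N\tau-\int_0^\tau m_\sigma\,d\sigma$ over the two random times. With $\Omega(\tau)=\min\{1,e^{1-\tau/s}\}$ we obtain

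$$A\phi(z)=\phi(z)+2s\bar N-2sF(0),\qquad B\phi=\phi+2s\bar N-\int_0^\infty\Omega\,m_\tau\,d\tau.\tag{13}$$

In particular $F(0)$ and $\int\Omega F$ are finite, and

$$AB\phi(z)=\phi(z)+4s\bar N-2sF(0)-\int_0^\infty\Omega F\,d\tau.\tag{14}$$

Write $\theta=\min\{1,\tau/s\}$. We claim that

$$\ell\,A\|\nabla m_\tau\|(z)\le\theta^{-3/5}F(\tau).\tag{15}$$

In case i), the Cauchy–Schwarz inequality with (4), (12) and (8) yields
$$\big(A\|\nabla m_\tau\|(z)\big)^2\le F\cdot\big(\alpha F'+c(\tau)F\big)\le\frac{\Lambda_0}{s\theta}F^2,$$
which implies (15).

In case ii), (11) gives $N\le m_\sigma\le4NR^2/(s\theta)$ for all $\sigma\ge\tau/2$. Apply (5) starting from time $\tau/2$. Since $L+\log(1/\theta)\le L\theta^{-1/5}$ for $L\ge5$,
$$\|\nabla m_\tau\|^2\le\frac4{s\theta}\Big(L+\log\frac1\theta\Big)m_\tau^2\le\frac{4L}{s}\,\theta^{-6/5}m_\tau^2.$$
This again implies (15).

By (15) and (12),

$$\begin{aligned}\ell\int_0^\infty\Omega\,A\|\nabla m_\tau\|(z)\,d\tau&\le\int_0^\infty\Omega F\,d\tau+sF(0)\int_0^1(\theta^{-3/5}-1)e^{\theta/2}\,d\theta\\&\le\int_0^\infty\Omega F\,d\tau+2sF(0).\end{aligned}\tag{16}$$

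For the last step, $e^{\theta/2}\le1+\theta$ bounds the integral over $\theta$ by $12/7$.

The density $A(z,\cdot)$ is locally bounded away from zero. So (16) shows that $\int\Omega\|\nabla m_\tau\|\,d\tau$ is locally integrable on $\mathbf M$. Differentiating (13) as a distribution, we get
$$\|\nabla B\phi-\nabla\phi\|\le\int_0^\infty\Omega\|\nabla m_\tau\|\,d\tau\quad\text{almost everywhere}.$$
Adding (14) and (16) therefore gives

$$A\big(B\phi+\ell\,\|\nabla B\phi-\nabla\phi\|\big)(z)\le\phi(z)+4s\bar N.\tag{17}$$

Finally, $0\le\phi\le R^2/2$ and the normalising constant is $1+\delta\ge1$. So (9) gives
$$\mathbb E[\phi(z')\mid w,V]\le B\phi(w)+\langle V,\nabla B\phi(w)\rangle+\delta R^2/2.$$
Take expectations and use (17). In case i) we have $\delta=0$, and we let $\bar N\downarrow N$. In case ii), Lemma 2 gives $\delta R^2/2\le s/8$. ■

We can now state the counterpart of (2).

**Theorem 4** *Let $\mathbf M$ be a complete $n$-manifold with $\mathrm{Ric}\ge0$. Run (7) with any $\eta>0$ and $s=(n+2)\eta^2G^2/2$. For every $w_\star\in\mathbf M$ and all losses admissible for $(G,w_\star)$,*

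$$\mathbb E\Big[\mathrm{Reg}_k+2\sum_{t=0}^{k-1}\lambda_t\mathcal D(w_t,w_\star)\Big]\le\frac{\mathcal D(w_\star,z_0)-\mathbb E\,\mathcal D(w_\star,z_k)}\eta+2n(n+2)\,\eta G^2k.$$

**Proof** By (3), $A\phi_{u,R}\le\phi_{u,R}+2ns$. Letting $R\to\infty$ gives

$$A\mathcal D(u,\cdot)\le\mathcal D(u,\cdot)+2ns\qquad\text{for every }u.\tag{18}$$

Condition on the past and apply Lemma 3 i) with $u=w_\star$, $N=n$ and $\ell=\eta G$. Let $R\to\infty$. The left side of (10) converges monotonically. The gradient term converges by domination, because $\|\nabla\phi\|\le\mathrm{dist}(w_\star,\cdot)$, which is integrable by (18).

Since $w_t$ has a density, it almost surely avoids the cut locus of $w_\star$. Write $d_t=\mathbb E\,\mathcal D(w_\star,z_t)$, which is finite by induction. Then (6) yields

$$\eta\,\mathbb E\big[\mathcal L_t(w_t)-\mathcal L_t(w_\star)+2\lambda_t\mathcal D(w_t,w_\star)\big]\le d_t-d_{t+1}+4ns.\tag{19}$$

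Sum over $t$. ■

For $\mathrm{dist}(z_0,w_\star)\le D$, the best $\eta$ gives $\mathbb E\,\mathrm{Reg}_k\le2(n+1)GD\sqrt k$. Strong convexity gives a logarithmic bound.

**Corollary 5** *In Theorem 4 suppose that $\lambda_t\ge\lambda>0$. At step $t$ use $\eta_t=1/(\lambda(t+1))$ and $s_t=(n+2)\eta_t^2G^2/2$. Then $\mathbb E\,\mathrm{Reg}_k\le4n(n+2)G^2(1+\log k)/\lambda$.*

**Proof** The triangle inequality and (18) with $u=z_t$ give $2\,\mathbb E\,\mathcal D(w_t,w_\star)\ge d_t-4ns_t$. By (19), step $t$ contributes at most $\lambda t\,d_t-\lambda(t+1)d_{t+1}+8ns_t/\eta_t$. Sum over $t$. ■

Case ii) of Lemma 3 improves the dependence on $n$. The next theorem also allows negative Ricci curvature.

**Theorem 6** *Let $\mathbf M$ be a complete $n$-manifold with $\mathrm{Ric}\ge-(n-1)\kappa^2$. Given $z_0,D,G,k$, put*
$$\zeta=1+\kappa D,\qquad\Lambda=\min\{7n,\ 8\log(16k)\}.$$
*The diffusive update, with the parameters and safeguards specified below, satisfies*
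$$\mathbb E\,\mathrm{Reg}_k\le20\,GD\sqrt{\Lambda n\zeta k}$$
*for every $w_\star$ within distance $D$ of $z_0$ and all losses admissible for $(G,w_\star)$.*

**Proof** If $k<n\zeta$, always play $z_0$. Then $\mathrm{Reg}_k\le GDk$ by (6), which suffices. Otherwise set
$$R=4D,\qquad N=4n\zeta,\qquad s=\frac{D^2}{Nk},\qquad\eta=\frac1G\sqrt{\frac s\Lambda}.$$
Then $Ks\le1$, $s\le R^2$ and $4R^2/s=64Nk\le(16k)^2$. So Lemma 3 applies to $\phi=\phi_{w_\star,R}$ with $\ell=\eta G$, either in case i) or in case ii) with $L=2\log(16k)$.

We add two safeguards to (7).

1. If $z_{t+1}$ is farther than $2D$ from $z_0$, replace it by $z_0$. This does not increase $\phi$.
2. If the point drawn from $A(z_t,\cdot)$ is at distance at least $D$ from $z_t$, call the step *exceptional*. Play $z_0$, and continue the update from the drawn point with $V_t=0$.

By (3), $A\phi_{z_t,D}(z_t)\le2Ns$. So a step is exceptional with probability at most $4Ns/D^2=4/k$. Such steps contribute at most $4GD$ to $\mathbb E\,\mathrm{Reg}_k$.

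At every other step $\mathrm{dist}(w_t,w_\star)<R$. By (6), its relative loss is almost surely at most $-\langle V_t,\nabla\phi(w_t)\rangle/\eta$. Summing (10) gives
$$\mathbb E\,\mathrm{Reg}_k\le\frac{D^2/2+9Nsk}{\eta}+4GD=19\,GD\sqrt{\Lambda n\zeta k}+4GD.$$
The claim follows because $\Lambda n\zeta k\ge16$. ■

## 5. Failure of the Explicit Update

No bound of the form (2), even with constants depending on $n$, holds for rule (1) under the hypothesis $\mathrm{Ric}\ge0$.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. For all $\eta,G,D>0$ there exist a complete 3-manifold with $\mathrm{Ric}\ge0$, a smooth convex $G$-Lipschitz function $\mathcal L$ on it, and points $w_0,w_\star$ at distance at most $D$, such that rule (1) with $\mathcal L_t=\mathcal L$ has $\mathrm{Reg}_k\ge cGDk$ for every $k$.*

The proof uses the fact that a trace-free deformation of cross-sections changes the axial Ricci curvature only to second order (*cf.* Colding and Naber, 2013).

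**Proof** We first construct a convex loss that is unbounded below and on which (1) has a cycle of length two.

*The metric and the loss.* On $\mathbb R^3$ with coordinates $(x,y,z)$ put
$$\Phi=\sqrt{1+y^2+z^2},\qquad\Psi=\Phi+\varepsilon\sqrt{1+x^2},\qquad\hat g=dy^2+dz^2+d\Phi^2,$$
$$S=x\,\beta\Big(\frac{x^2+y^2+z^2}{4}\Big)\Big(dy^2-\tfrac12\|dy\|_{\hat g}^2\,\hat g\Big).$$
The tensor $S$ has compact support and zero $\hat g$-trace. Define
$$g=dx^2+dy^2+dz^2+d\Psi^2+\theta S,\qquad\mathcal L=\Psi+\sigma x.$$
We shall take $\theta>0$ small, $\varepsilon=\theta^{3/2}$ and $\sigma=O(\theta)$. Then $g$ is bi-Lipschitz to the Euclidean metric. Hence $g$ is complete and $\mathcal L$ is Lipschitz. Both are invariant under $y\mapsto-y$ and under $z\mapsto-z$.

*Curvature and convexity.* Outside the support of $S$, the metric is that of the graph of $\Psi$. The Euclidean Hessian $\partial^2\Psi$ is positive definite, so the sectional curvature is positive there. Moreover

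$$\nabla^2\mathcal L=\frac{1-\sigma\,\partial_x\Psi}{1+|\partial\Psi|^2}\,\partial^2\Psi>0.\tag{20}$$

On the support of $S$, let $Q$ be either $\mathrm{Ric}$ or $\nabla^2\mathcal L$, viewed as a smooth function of independent parameters $(\varepsilon,\theta,\sigma)$. At $(0,0,0)$ the metric is the product $dx^2+\hat g$. There $Q$ has zero $x$-row and a positive definite $(y,z)$-block. Also $\partial_\varepsilon Q_{xx}>0$ there, by the Gauss equation for $\mathrm{Ric}$ and by (20) for the Hessian.

When $\varepsilon=0$ the metric has the form $dx^2+g_x$. The $x$-lines are then geodesics, so $(\nabla^2\mathcal L)_{xx}=0$. With $T=\frac12g_x^{-1}\partial_xg_x$,
$$\mathrm{Ric}_{xx}=-\partial_x\operatorname{tr}T-\operatorname{tr}T^2=O(\theta^2),$$
because $S$ is trace-free.

For our parameters it follows that $Q_{xx}\ge c_1\theta^{3/2}$ with $c_1>0$, while $Q_{xy},Q_{xz}=O(\theta)$. These estimates are uniform on the compact support of $S$. Taking a Schur complement shows that $Q>0$ for small $\theta$.

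*The cycle.* Let $\gamma$ be the unit speed geodesic with $\gamma(0)=0$ and $\dot\gamma(0)=\partial_y$. It lies in the plane $z=0$. Its momentum $\xi=g(\dot\gamma,\cdot)$ satisfies $\xi_z=0$ and $\xi_x(0)=0$. On $[0,1]$,
$$\dot\xi_x=\tfrac12(\partial_xg)(\dot\gamma,\dot\gamma)=\tfrac\theta4\,\dot y^2+O(\varepsilon).$$
Thus $\xi_x(1)=(c_2+o(1))\theta$ with $c_2>0$.

At $\gamma(1)$, the ratio $\varrho=\partial_y\Phi/\xi_y$ tends to a positive limit as $\theta\to0$. Choose $\sigma=\varrho\,\xi_x-\partial_x\Psi$, evaluated at $\gamma(1)$. This is legitimate because $g$ does not depend on $\sigma$. It gives $\sigma=(c_3+o(1))\theta$ with $c_3>0$.

With this choice $\nabla\mathcal L(\gamma(1))=\varrho\,\dot\gamma(1)$. By reflection, $\nabla\mathcal L(\gamma(-1))=-\varrho\,\dot\gamma(-1)$. So rule (1) with rate $2/\varrho$ alternates between $\gamma(1)$ and $\gamma(-1)$. Since $\sigma>\varepsilon$, the loss tends to $-\infty$ at a linear rate along the negative $x$-axis.

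*Scaling.* Fix such a $\theta$ and normalise $\mathcal L$ to be 1-Lipschitz. Let $\eta_0$ be the rate that produces the cycle. There are $c_4,D_0>0$ such that, for every $D'\ge D_0$, some point within $D'$ of $w_0=\gamma(1)$ has loss at most $\mathcal L(\gamma(\pm1))-c_4D'$.

Multiply distances by $a=\eta G/\eta_0$ and the loss by $aG$. The cycle now occurs at rate $\eta$. This proves the theorem when $\eta G\le\eta_0D/D_0$.

Otherwise let $\ell=\eta G$, and use Euclidean $\mathbb R^3$ with $\mathcal L(w)=G\sqrt{\|w\|^2+\ell^2/16}$. If $\|w_0\|=\sqrt3\,\ell/4$, the iterates alternate between $\pm w_0$. Take $w_\star=(1-\min\{1,D/\ell\})w_0$. By convexity each step has relative loss at least $G\min\{\ell,D\}/4$. ■

## 6. A Lower Bound for First-Order Algorithms

We now show that Theorem 6 with $\kappa=0$ is optimal up to logarithmic factors.

**Theorem 8** *For every sufficiently large $n$ and all $G,D>0$, there is a closed $n$-manifold with $\mathrm{Ric}\ge0$ and diameter at most $D$ that has the following property. For every $k\ge n^3$ and every first-order learner, possibly randomised, there are a point $w_\star$ and a strategy choosing smooth losses admissible for $(G,w_\star)$ such that*
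$$\mathbb E\,\mathrm{Reg}_k\ge\frac{GD\sqrt{nk}}{(\log n)^7}.$$

The comparator hides one sign in each of $q$ small spheres, where $q$ equals $n$ up to logarithms. These spheres are pinched one at a time, in the region where the learner has to play. At a pinch, the hidden sign has a large effect on the direction to $w_\star$. High-dimensional spheres offset the resulting negative curvature, a familiar device (*cf.* Wei, 1988).

Below, $C$ denotes absolute constants, and $o(\cdot)$ refers to $q\to\infty$, uniformly in all other variables.

### 6.1 The manifold

For a large integer $q$ put
$$L=\log q,\qquad b=q^{-1/2},\qquad\sigma=L^{-4},\qquad\nu=\lceil L^5\rceil,\qquad\mu(r)=\frac q{1+q^2r^2}.$$
Note that $\int_{\mathbb R}\mu=\pi$. Every large $n$ can be written as $n=m+1+(\nu+2)q$ with $\nu q\le m\le2\nu q$, because the ranges for consecutive $q$ overlap. We use three kinds of spheres.

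- $\mathbf N_0$ has the metric $dr^2+W(r)^2g_{\mathbf S^m}$, with $r\in[-1,1]$. Here $W$ is even, $W(\pm1)=0$ and $W''=-c_q\beta(4r)\mu(r)$. The constant $c_q\ge2/\pi$ is fixed by $W'(1)=-1$. Near the poles $W=1-|r|$, so the metric is smooth. Its sectional curvature is non-negative, and $\mathrm{Ric}\ge\frac2\pi m\mu\,dr^2$ for $|r|\le b$.
- $\mathbf N_1,\dots,\mathbf N_q$ are round $\nu$-spheres on which the signed distance $y_j$ from the equator ranges over $[-b,b]$. Their product metric $g_y$ has $\mathrm{Ric}\ge\nu q\,g_y$.
- $\mathbf F_1,\dots,\mathbf F_q$ are round 2-spheres on which the signed distance $x_j$ from the equator ranges over $[-\sigma b,\sigma b]$.

On $\mathbf N=\mathbf N_0\times\dots\times\mathbf N_q$ define the smooth functions
$$\psi_j=\exp\Big(-4L\sin^2\frac{\pi y_j}{2b}\Big),\qquad\chi_i=\beta\Big(8\sum_{j<i}\psi_j\Big)\,\beta(4-4\psi_i).$$
On the support of $\chi_i$ we have $\sum_{j<i}\psi_j\le1/4$ and $\psi_i\ge1/2$. So these supports are pairwise disjoint. Also, for large $q$,

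$$\chi_i=1\quad\text{if }|y_i|\le2b/L\text{ and }|y_j|\ge b/2\text{ for all }j<i.\tag{21}$$

The gradient, Hessian (in operator norm) and Laplacian of $\psi_j$ are bounded by $CL\sqrt q\,\psi_j$, $CL^2q\psi_j$ and $CL\nu q\psi_j$ respectively. Since $\sum_{j\le i}\psi_j\le2$ on the support of $\chi_i$,

$$\sum_j|\partial_{y_j}\chi_i|\le CL\sqrt q,\qquad\|\nabla^2\chi_i\|\le CL^2q,\qquad|\Delta\chi_i|\le CL\nu q.\tag{22}$$

Fix a smooth non-decreasing $f$ with $f(\rho)=\rho$ for $\rho\le1/2$ and $f(\rho)=1$ for $\rho\ge1$. Put
$$\rho_i=qr^2+q^{-\chi_i},\qquad a_i=\sqrt{f(\rho_i)}.$$
Then $a_i=1$ unless $\rho_i<1$. Where $\rho_i<1$, we have $|r|<b$ and $\chi_i>0$, and

$$\rho_i/2\le a_i^2\le2\rho_i,\qquad1/\rho_i\le\mu(r).\tag{23}$$

Our manifold is
$$\mathbf M=\mathbf N\times\mathbf F_1\times\dots\times\mathbf F_q,\qquad g=g_{\mathbf N}+\sum_ia_i^2\,g_{\mathbf F_i}.$$

**Lemma 9** *For large $q$, $\mathbf M$ has diameter at most $3$ and $\mathrm{Ric}\ge0$.*

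**Proof** Since $a_i\le1$, the diameter is at most that of the unwarped product, which is $\sqrt{8+4\sigma^2}\le3$.

Outside the closures of the sets $\{\rho_i<1\}$, the metric is locally a product of non-negatively curved factors. So it suffices to work inside one of these sets. There only $a=a_i$ is non-constant, and we drop the index.

By the warped product formulas, the mixed Ricci terms vanish. The Ricci tensor along $\mathbf N$, and the Ricci curvature of a unit vector along $\mathbf F_i$, are respectively

$$\mathrm{Ric}_{\mathbf N}-2\frac{\nabla^2a}a,\qquad\frac{\pi^2q}{4\sigma^2a^2}-\frac{\Delta a}a-\frac{\|\nabla a\|^2}{a^2},\tag{24}$$

with derivatives taken on $\mathbf N$.

Write $\log a=\Theta(\rho)$, so that $0\le\Theta'\le C/\rho$ and $|\Theta''|\le C/\rho^2$. We have
$$d\rho^2\le8q\rho\,dr^2+2L^2\rho^2d\chi^2.$$
Also $\nabla^2(qr^2)\le2q\,dr^2$, because $rW'\le0$. Therefore
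$$\frac{\nabla^2a}a=\Theta'\nabla^2\rho+(\Theta''+\Theta'^2)\,d\rho^2\le\frac{Cq}\rho\,dr^2+CL^2d\chi^2-L\Theta'q^{-\chi}\,\nabla^2\chi.$$
Here $0\le\Theta'q^{-\chi}\le C$. Using (22) we get
$$\frac{\nabla^2a}a\le\frac{Cq}\rho\,dr^2+CL^4q\,g_y,\qquad\frac{\Delta a}a+\frac{\|\nabla a\|^2}{a^2}\le\frac{CL^2\nu q}\rho.$$

By (23), $\mathrm{Ric}_{\mathbf N}\ge\frac{2\nu q}{\pi\rho}dr^2+\nu q\,g_y$. As $\nu\ge L^5$, the first expression in (24) is non-negative. The second is at least $(L^8-CL^7)q/\rho>0$. ■

### 6.2 Geodesics to the comparator

A *corner* is a point all of whose components are poles. It is given by signs:
$$r=\epsilon_0,\qquad y_j=\epsilon'_jb,\qquad x_j=\epsilon_j\sigma b.$$

For each $w\in\mathbf M$ fix a meridian through each of its components. Freezing the angular coordinates of a curve from $w$ to a corner keeps its end points and does not increase its length. Hence some minimising geodesic $\gamma\colon[0,1]\to\mathbf M$ from $w$ to that corner lies in the product of these meridians. We fix a measurable choice of it. The product of meridians has the metric $dr^2+\sum dy_j^2+\sum a_j^2dx_j^2$.

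Fix $i\in\{1,\dots,q\}$ and the signs $\epsilon'_1,\dots,\epsilon'_{i-1},\epsilon_1,\dots,\epsilon_i$. Let $X\in\mathcal T_w\mathbf M$ be the average of $\dot\gamma(0)$ over all the remaining signs, including $\epsilon_0$. Put $\bar y_j=\epsilon'_jb$ for $j<i$, and $\bar y_i=0$. Call $w$ *central* if
$$|r(w)|\le1/q\quad\text{and}\quad|y_j(w)-\bar y_j|\le b/L\ \text{ for all }j\le i.$$

**Lemma 10** *For large $q$ there is a unit vector $E\in\mathcal T_w\mathbf M$, depending only on $w$, $i$ and $\bar y$, such that:*

*i) if $w$ is not central, then $\langle E,X\rangle\ge1/(2q)$;*

*ii) if $w$ is central, then $\epsilon_i\langle E,X\rangle\ge\frac\sigma{20}\big(1-\epsilon_i\frac{x_i(w)}{\sigma b}\big)$.*

**Proof** *The geodesic equations.* Put $U_j=a_j^{-2}$ and $r_0=r(w)$. By (23), $0\le U_j-1\le2\mu$. Along $\gamma$ we have $\dot x_j=\xi_jU_j$, with constants

$$\xi_j=\frac{\epsilon_j\sigma b-x_j(w)}{I_j},\qquad I_j=\int_0^1U_j\,d\tau\ge1.\tag{25}$$

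With $\Upsilon=\sum_j\xi_j^2(U_j-1)$, the other equations are
$$\ddot r=-\tfrac12\partial_r\Upsilon,\qquad\ddot y_j=-\tfrac12\partial_{y_j}\Upsilon.$$
The terms of $\Upsilon$ have disjoint supports and vanish for $|r|\ge b$. From $|\xi_j|\le2\sigma b$, (22), (23) and the equations of motion,

$$0\le\Upsilon\le\frac{8\sigma^2\mu}q,\qquad\sum_j|\partial_{y_j}\Upsilon|\le C\sigma^2L^2b\,\mu,\qquad\frac d{d\tau}(\dot r^2+\Upsilon)=\sum_j\dot y_j\,\partial_{y_j}\Upsilon.\tag{26}$$

We claim that $I_j\le1+4\pi$ and that

$$\dot y_j(\tau)=\epsilon'_jb-y_j(w)+o(b/L)\quad\text{for all }\tau,\tag{27}$$

$$\dot r(0)=\epsilon_0\sqrt{(1-\epsilon_0r_0)^2-\Upsilon(w)}+o(1/q).\tag{28}$$

If $\gamma$ avoids the slab $|r|<b$, its coordinates are affine and the claim is exact.

Otherwise $r$ is affine after the last exit from the slab, so $v=|\dot r(1)|\ge1-b$. Consider a final time interval on which $|\dot r|\ge1/2$. On it, $\int\mu\,d\tau\le2\pi$. Since $|\dot y_j|\le3$, (26) gives $\dot r^2=v^2+o(1)$ there. By continuity the interval extends to all of $[0,1]$. In particular $r$ is monotone.

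The bound on $I_j$ follows. So does (27), because $\int|\ddot y_j|\,d\tau\le C\sigma^2L^2b=o(b/L)$.

Now $|\dot y_j|\le3b$, and a second use of (26) gives $\dot r^2+\Upsilon=v^2+o(1/q)$. Thus $|\dot r|=v+O(\Upsilon)+o(1/q)$. Since $\int\Upsilon\,d\tau=o(1/q)$, integration yields $v=1-\epsilon_0r_0+o(1/q)$. This proves (28).

*Proof of i).* Suppose first that $|y_j(w)-\bar y_j|>b/L$ for some $j\le i$. The average of $\epsilon'_jb$ is $\bar y_j$. By (27), the vector $E=\operatorname{sign}(\bar y_j-y_j(w))\,\partial_{y_j}$ satisfies $\langle E,X\rangle\ge b/(2L)\ge1/(2q)$.

Otherwise $|r_0|>1/q$, and by symmetry we may assume $r_0>1/q$. Compare two corners that differ only in $\epsilon_0$, and mark their quantities by $\pm$. We show that $\Upsilon^+(w)\ge\Upsilon^-(w)$. If $r_0\ge b$, both are zero.

If $r_0<b$, both geodesics have $|\dot r|=1+o(1)$ and leave the slab for good within time $4b$. During that time each $y_j$ moves by at most $12b^2\le b/L$. By (21), along both geodesics $U_i$ equals the even function $U(r)=1/f(qr^2+1/q)$. Hence
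$$I_i^\pm=1+\int_0^1(U-1)\,dr\mp\int_0^{r_0}(U-1)\,dr+o(1).$$
The last integral is at least $\int_0^{1/q}(\mu-1)\,dr=\pi/4-1/q$. So $I_i^+<I_i^-$, and (25) gives $|\xi_i^+|\ge|\xi_i^-|$. Only the $i$th term contributes to $\Upsilon^\pm(w)$, so $\Upsilon^+(w)\ge\Upsilon^-(w)$.

The function $v\mapsto\sqrt{v^2-\Upsilon^-(w)}$ has slope at least one. Therefore (28) gives
$$\dot r^+(0)+\dot r^-(0)\le-2r_0+o(1/q),$$
and $E=-\partial_r$ has the required property.

*Proof of ii).* Here $U_i(w)=\mu(r_0)\ge q/2$. Take $E=\partial_{x_i}/a_i$. By (25), for every corner,
$$\epsilon_i\langle E,\dot\gamma(0)\rangle=\frac{\sigma b-\epsilon_ix_i(w)}{I_i}\sqrt{U_i(w)}.$$
The claim follows from $\sqrt2\,(1+4\pi)<20$. ■

### 6.3 The adversary

The remaining step is a standard testing argument of Assouad's type (see Tsybakov, 2009).

**Proof of Theorem 8** By scaling, take $G=1$ and $D=3$. Let $w_\star$ be a uniformly random corner. Divide the $k$ steps into $q$ consecutive phases, each of length at most $2k/q$. Put $\vartheta=\frac14\sqrt{q/k}$. Since $k\ge q^3$, we have $\vartheta\le1/(4q)$.

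At a step of phase $i$, let $E$ be the vector of Lemma 10 at $w_t$. If $w_t$ is not central, the gradient is $-E$. If it is central, the gradient is $-\varsigma_tE$, where $\varsigma_t$ is a fresh random sign with mean $\vartheta\epsilon_i$.

Choose a smooth loss that vanishes at $w_t$, has this gradient there, and is affine along the geodesic $\gamma$ from $w_t$ to $w_\star$. For example, take a linear function of Fermi coordinates about $\gamma$ and multiply it by a cut-off. (If $w_t=w_\star$, use normal coordinates.) This loss is admissible, and the relative loss of the step is exactly $-\langle\nabla\mathcal L_t(w_t),\dot\gamma(0)\rangle$.

Up to the end of phase $i$, the learner's observations depend on $w_\star$ only through $\epsilon'_1,\dots,\epsilon'_{i-1},\epsilon_1,\dots,\epsilon_i$. Given these signs and $w_t$, the other signs are therefore uniform. Put $Y_t=x_i(w_t)/(\sigma b)$ if $w_t$ is central, and $Y_t=0$ otherwise. Then $|Y_t|\le1$, and Lemma 10 gives
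$$\mathbb E\big[\mathcal L_t(w_t)-\mathcal L_t(w_\star)\big]\ge\frac{\vartheta\sigma}{20}\big(1-\mathbb E[\epsilon_iY_t]\big).$$

Condition on $\epsilon_j,\epsilon'_j$ for $1\le j<i$, and compare the laws of the history under $\epsilon_i=1$ and $\epsilon_i=-1$. Only central steps of phase $i$ contribute to their Kullback–Leibler divergence. Each contributes $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$. The total is at most $8\vartheta^2k/q=1/2$.

By Pinsker's inequality the total variation distance is at most $1/2$, so $\mathbb E[\epsilon_iY_t]\le1/2$. Summing over the steps,
$$\mathbb E\,\mathrm{Reg}_k\ge\frac{k\vartheta\sigma}{40}=\frac{\sigma\sqrt{qk}}{160}.$$
Some fixed corner attains at least this average. Finally, $n\le4\nu q$ and $L\le\log n$, so $\sigma\sqrt q\ge\sqrt n/\big(C(\log n)^{13/2}\big)$. For large $n$ this proves the theorem. ■

## 7. Conclusion

A lower bound on Ricci curvature suffices for on-line learning with one gradient per step, once the geodesic step is replaced by a reweighted diffusion. For admissible losses, the worst-case relative loss is of order $GD\sqrt k$ under non-negative sectional curvature. Under non-negative Ricci curvature it is of order $GD\sqrt{nk}$, up to logarithms, when $k\ge n^3$.

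The upper bounds hold in expectation for each fixed comparator, and the update requires access to the heat kernel. They cover globally convex losses, whereas the losses of Theorem 8 are convex only along the geodesic to the comparator. We have not determined the optimal dependence on $n$ for globally convex losses, nor whether the product $n\zeta$ in Theorem 6 is optimal when both factors are large.

## References

J.-M. Bismut. *Large Deviations and the Malliavin Calculus*. Birkhäuser, 1984.

T. H. Colding and A. Naber. Characterization of tangent cones of noncollapsed limits with lower Ricci bounds and applications. *Geometric and Functional Analysis*, 23:134–148, 2013.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

Y. Guan, K. Balasubramanian, and S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265, 2025.

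R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1:113–126, 1993.

B. L. Kotschwar. Hamilton's gradient estimate for the heat kernel on complete manifolds. *Proceedings of the American Mathematical Society*, 135:3013–3019, 2007.

K. A. Krakowski, R. E. Mahony, R. C. Williamson, and M. K. Warmuth. A geometric view of non-linear on-line stochastic gradient descent. Manuscript, n.d.

P. Li. *Geometric Analysis*. Cambridge University Press, 2012.

P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156:153–201, 1986.

Q. Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, 2021.

P. Petersen. *Riemannian Geometry*. Springer, 1998.

C. Roux, D. Martínez-Rubio, and S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.

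E. Sahinoglu and S. Shahrampour. Online optimization on Hadamard manifolds: Curvature independent regret bounds on horospherically convex objectives. Preprint, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

X. Wang and G. Shi. Riemannian online learning. arXiv:2612.14508, 2026.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. Online optimization over Riemannian manifolds. *Journal of Machine Learning Research*, 24, 2023.

G. Wei. Examples of complete manifolds of positive Ricci curvature with nilpotent isometry groups. *Bulletin of the American Mathematical Society*, 19:311–313, 1988.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, 2016.
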